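\documentclass[letterpaper,12pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\K}{\mathcal K}
\newcommand{\OP}{O_{\bb P}(1)}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\lev}{\operatorname{lev}}

\title{Solomonoff Induction as an Evidence Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Solomonoff distribution $M$ is a sum over programs, and Troiani and Murfet have located
inside this sum the Bayesian evidence of each computable statistical model. We ask whether the
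whole sum is an evidence integral. On i.i.d.\ data it is, provided the model class also contains
finite urns, sampled without replacement. There is a single prior $\Pi$ on distributions and
urns such that
\[
-\log M(X^n)=-\log\int P_u(X^n)\,d\Pi(u)+\OP
\]
uniformly over all true distributions $q$, computable or not, and we find the exact worst-case
tail of the error. We deduce a necessary and sufficient condition, in terms of the binary digits
of $q$, for $M$ itself to obey Watanabe's free energy formula with a given computable learning
coefficient and multiplicity. The urns cannot be omitted. For any prior on distributions alone,
the error at a generic $q$ occupies a window of width at least $(1-o(1))\log\log n$, which is a
whole unit of multiplicity, and this width is optimal.
\end{abstract}

\section{Introduction}

Let $X^n=X_1\cdots X_n$ be drawn i.i.d.\ from a distribution $q$ on blocks of $b$ bits. A
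Bayesian with a model $p(\cdot\mid w)$ and a prior $\phi$ gives this sample the probability
\[
Z(X^n)=\int\prod_{i=1}^n p(X_i\mid w)\,d\phi(w),
\]
called the \emph{evidence}. Solomonoff induction gives it the probability $M(X^n)$ that a
universal machine, fed with random bits, begins its output with $X^n$. Troiani and Murfet
\cite{TM} connect the two by building, for each computable model, a machine whose output
probabilities are Riemann sums for $Z$. Together with Singular Learning Theory (SLT)
\cite{Watanabe}, this gives for a model realising $q$
\begin{equation}\label{eq:TM}
-\log M(X^n)\ \le\ nL_n(q)+\lambda\log n-(m-1)\log\log n+\OP .
\end{equation}
Here $L_n$ is the empirical loss. The \emph{learning coefficient} $\lambda$ and
\emph{multiplicity} $m$ describe how the prior mass of a shrinking neighbourhood of $q$ decays.

The bound keeps one machine and discards the rest of the sum. Our question is what the entire
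sum amounts to. Is $M$, on such data, itself the evidence of some model class and some prior?
If so, which volumes play the part that they play in SLT, and when is \eqref{eq:TM} an equality?

There is an immediate obstacle. Evidence does not depend on the order of the sample, whereas $M$
does. A counting argument shows that a random order is worth at most $\K(n)+\OP$ bits, where
$\K$ is prefix complexity. This error is of order $\log n$ and hides the learning coefficient.
Restricting to sample sizes $2^k$ still leaves an error of order $\log\log n$, which hides the
multiplicity. To see both we must treat all sample sizes at once, at a bounded price.

We do this by passing to the least probable order,
\[
S(x_1\cdots x_n):=\min_{\sigma}M(x_{\sigma(1)}\cdots x_{\sigma(n)}).
\]
This function is exactly an evidence integral, for a class made of the i.i.d.\ laws together with
finite urns (Lemma~\ref{lem:representation}). The first result is that a random order is almost
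as improbable as the worst one. For every string $x$, a uniformly random rearrangement $X$ of
$x$ satisfies
\[
\bb P\Bigl(\log_2\frac{M(X)}{S(X)}>j+\K(j)+O(1)\Bigr)<2^{-j},
\]
and $j+\K(j)$ is optimal for every $j$ (Theorem~\ref{thm:order}). Nothing here depends on the
length of $x$. So $M$ agrees with a single evidence integral up to a factor bounded in
probability (Corollary~\ref{cor:evidence}).

The second result identifies the relevant volumes without reference to data. Let $D_q(k)$ be the
Solomonoff probability of the binary expansion of $q$ to $k$ places, where each coordinate may
first be shifted by $1/3$ if that increases the probability (Definition~\ref{def:cells}). For
$q$ of full support and computable $\lambda>0$ and $m$, Theorem~\ref{thm:volume} shows that
\[
-\log M(X^n)=nL_n(q)+\lambda\log n-(m-1)\log\log n+\OP
\]
holds if and only if
\[
D_q(k)\asymp 4^{-\lambda k}k^{m-1}.
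\]
With $\varepsilon=4^{-k}$ the right-hand side is the volume law
$\varepsilon^\lambda(\log 1/\varepsilon)^{m-1}$ of SLT. In this sense the prior which Solomonoff
induction places on the parameter is again the Solomonoff distribution. A one-sided version
decides when \eqref{eq:TM} is an equality (Corollary~\ref{cor:tight}).

The third result is that the urns are necessary (Theorem~\ref{thm:urns}). No prior on i.i.d.\
laws, computable or not, follows $M$ at every $q$ to better than one unit of multiplicity. The sum
of all the models of \cite{TM} achieves this accuracy.

Appendix~\ref{app:M} states the results that we quote about $M$, and Appendix~\ref{app:sampling}
contains two sampling estimates. Earlier work is discussed in Remarks~\ref{rem:related}
and~\ref{rem:methods}.

\section{An exact integral: urns, digits and the learning coefficient}

Fix the alphabet $\Sigma=\bb B^b$, where $\bb B=\{0,1\}$, and put $d=2^b-1$. The simplex $\Delta$
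of distributions on $\Sigma$ is identified with a subset of $[0,1]^d$ by dropping a coordinate,
and $\Delta^\circ$ is its interior. Norms and balls refer to the maximum norm. For
$x\in\Sigma^*$ we write $|x|$ for the number of letters, $\bar x\in\Delta$ for the empirical
distribution, and $[x]$ for the set of rearrangements. A function is \emph{exchangeable} if it is
constant on each $[x]$. For a set $Y$ of strings, $\nu(Y):=\sum_{y\in Y}\nu(y)$. Positive
constants $c,C$ may change from line to line.

\subsection{The prior}

\begin{definition}
An \emph{urn} is a vector $u\in\bb N^\Sigma$, with size $|u|=\sum_a u_a$ and, if $|u|>0$,
composition $\bar u=u/|u|$. Let $P_u(x)$ be the probability that the first $|x|$ draws without
replacement spell $x$. It is zero if $|x|>|u|$. For $u\in\Delta$ put $|u|=\infty$ and
$\bar u=u$, and let $P_u$ be the i.i.d.\ law. Set $\Theta:=\Delta\sqcup\bb N^\Sigma$.
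\end{definition}

In this notation $nL_n(q)=-\log P_q(X^n)$ and $S(x)=\min_{y\in[x]}M(y)>0$.

\begin{lemma}\label{lem:representation}
The function $S$ is an exchangeable lower-semicomputable semimeasure, and every other such
semimeasure is at most a constant times $S$. There is a probability measure $\Pi$ on $\Theta$ with
\[
S(x)=\int_\Theta P_u(x)\,d\Pi(u)\qquad\text{for all }x\in\Sigma^*.
\]
\end{lemma}

\begin{proof}
A finite minimum preserves lower semicomputability. For $y\in[x]$ we have
$\sum_aS(xa)\le\sum_aM(ya)\le M(y)$, so $S$ is a semimeasure. If $\nu$ is exchangeable and
$\nu\le CM$, then minimising over $[x]$ gives $\nu\le CS$.

The defect $e(x):=S(x)-\sum_aS(xa)$ is nonnegative and exchangeable. Telescoping gives
\[
S(x)=\sum_{y\sqsupseteq x}e(y)+S_\infty(x),\qquad S_\infty(x):=\lim_{N\to\infty}S(x\Sigma^N).
\]
Give the urn $u$ the mass $e([y])$, where $y$ has letter counts $u$. The first sum is then
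$\sum_u\Pi(\{u\})P_u(x)$. The remainder $S_\infty$ is a finite exchangeable measure on infinite
sequences, so by de Finetti's theorem it is a mixture of i.i.d.\ laws. This defines $\Pi$ on
$\Delta$. The total mass is $S(\varnothing)=M(\varnothing)=1$.
\end{proof}

\begin{theorem}\label{thm:order}
There are constants $c,C>0$ such that the following hold for every integer $j\ge1$.
\begin{enumerate}
\item For every $x\in\Sigma^*$, the proportion of $y\in[x]$ with $M(y)>C\,2^{j+\K(j)}S(x)$ is
less than $2^{-j}$.
\item For some $x\in\Sigma^*$, the proportion of $y\in[x]$ with $M(y)\ge c\,2^{j+\K(j)}S(x)$ is
at least $2^{-j}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) List the values of $M$ on $[x]$ in decreasing order, with repetitions, and let $g_j(x)$ be the
entry in position $\lceil2^{-j}\#[x]\rceil$. Then $M\ge g_j$ on a proportion at least $2^{-j}$ of
$[x]$, and $M>g_j$ on a proportion less than $2^{-j}$. An order statistic is a continuous
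nondecreasing function of the entries, so $g_j$ is lower semicomputable, uniformly in $j$.

Fix $N$. Put $G_N(x)=0$ for $|x|>N$, and otherwise
\[
G_N(x):=\max\Bigl\{g_j(x),\ \sum_aG_N(xa)\Bigr\}.
\]
By backward induction $G_N$ is exchangeable, and hence so is its defect
$e_N(x):=G_N(x)-\sum_aG_N(xa)\ge0$. We have $G_N(y)=\sum_{x\sqsupseteq y}e_N(x)$. Let
\[
E:=\{x\mid |x|\le N,\ M(x)\ge G_N(x)\},
\]
and let $E_0$ be the prefix-free set of its minimal elements. On a class where $e_N>0$ we have
$G_N=g_j$, so $E$ contains a proportion at least $2^{-j}$ of that class. Therefore
\[
2^{-j}G_N(\varnothing)=2^{-j}\sum_xe_N(x)\ \le\ \sum_{x\in E}e_N(x)
\ \le\ \sum_{y\in E_0}G_N(y)\ \le\ \sum_{y\in E_0}M(y)\ \le\ 1 .
\]
The $G_N$ increase with $N$, so $\nu_j:=2^{-j}\sup_NG_N$ is an exchangeable semimeasure. It is
lower semicomputable uniformly in $j$, and $\nu_j\ge2^{-j}g_j$. Applying
Lemma~\ref{lem:representation} to $\sum_j2^{-\K(j)}\nu_j$ gives $g_j\le C2^{j+\K(j)}S$.

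(2) Take distinct letters $a,a'$ and $x_j:=a'a^{2^j-1}$, so that $\#[x_j]=2^j$. All $x_j$ are
prefixes of one computable sequence, so $M(x_j)\ge c$. For $2^{j-1}\le i<2^j$ some rearrangement
of $x_j$ begins with $a^ia'$, whence $S(x_j)\le S(a^ia')$. The strings $a^ia'$ form a prefix-free
set, so $\sum_j2^{j-1}S(x_j)\le1$. The coding theorem gives $S(x_j)\le C2^{-j-\K(j)}$. Take
$x=y=x_j$.
\end{proof}

\begin{corollary}\label{cor:evidence}
Uniformly over $n$ and all exchangeable random strings $X^n\in\Sigma^n$,
\[
-\log M(X^n)=-\log\int_\Theta P_u(X^n)\,d\Pi(u)+\OP .
\]
The error also has uniformly bounded moments of each order.
\end{corollary}

\begin{proof}
Given its class, $X^n$ is uniform on that class. Use $S\le M$, Theorem~\ref{thm:order}(1) and
$\K(j)=O(j)$.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:order}(1) uses only that the equivalence relation is decidable,
preserves length, and survives appending a common letter. It therefore holds for every such
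relation, with $S$ the minimum of $M$ over a class. One example is having the same first letter
and the same transition counts, which covers samples from Markov chains. Another is reordering
the complete words of a decidable prefix-free code, which covers datasets of strings of
unbounded length.
\end{remark}

\subsection{Volumes and digits}

From now on $X^n$ is drawn i.i.d.\ from $q\in\Delta^\circ$, and $k_n:=\lfloor\log_4n\rfloor$.

\begin{definition}
For $z\in\bb R^d$ and $k\in\bb N$ set
\begin{align*}
V_z(k)&:=\Pi\{u\mid |u|\ge4^k,\ \|\bar u-z\|\le2^{-k}\},\\
I_z(k)&:=\int_{|u|\ge4^k}\exp\bigl(-4^k\|\bar u-z\|^2\bigr)\,d\Pi(u).
\end{align*}
\end{definition}

\begin{definition}\label{def:cells}
Let $t\in\{0,\frac13\}^d$. A \emph{$t$-cell} of level $\lev Q=k\ge0$ is a set
\[
Q=2^{-k}\bigl(\alpha+[0,1)^d\bigr)-t,\qquad\alpha\in\{0,\dots,2^{k+1}-1\}^d .
\]
Its \emph{address} is the string in $(\bb B^d)^{k+1}$ listing the binary digits of $w+t$, for any
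$w\in Q$, from the units place to the $k$-th place after the point. Write $M(Q)$ for the value of
$M$ on the address. Let $D_q(k)$ be the largest value of $M(Q)$ among the $2^d$ cells of level $k$
that contain $q$, one for each $t$.
\end{definition}

\begin{lemma}\label{lem:sandwich}
We have $D_q(k)=O(I_q(k))$, and
\[
e^{-\OP}\,V_q(k_n+2)\ \le\ \frac{M(X^n)}{P_q(X^n)}\ \le\ e^{\OP}\,I_q(k_n).
\]
\end{lemma}

\begin{proof}
Let $k=k_n$ and $T=\{x\in\Sigma^n\mid\|\bar x-q\|\le R2^{-k}\}$. Then $P_q(T)\to1$ as
$R\to\infty$, uniformly in $n$. For $x\in T$ and large $n$, Lemma~\ref{lem:near} gives
$M(x)\ge S(x)\ge cP_q(x)V_q(k+2)$. By Lemma~\ref{lem:far},
\[
\bb E\bigl[\mathbf 1_T(X^n)\,S(X^n)/P_q(X^n)\bigr]=S(T)\le e^{2R^2}I_q(k).
\]
Markov's inequality and Corollary~\ref{cor:evidence} give the upper bound.

For the claim on $D_q$ we use lower Riemann sums. Fix $t$. Put
$\underline P_Q(x):=\min_{w\in\overline Q}P_w(x)$ if $\overline Q\subseteq\Delta$, and
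$\underline P_Q:=0$ otherwise. These are uniformly computable exchangeable semimeasures, and they
increase as $Q$ shrinks. Read the output of the universal machine on random input as the
addresses of a nested sequence of $t$-cells, and let $\nu(x)$ be the expectation of
$\sup_Q\underline P_Q(x)$ along this sequence. Then $\nu$ is an exchangeable lower-semicomputable
semimeasure, so $M(Q)\underline P_Q\le\nu\le CS$ for every $t$-cell $Q$.

Now take $n=4^k$, fix $R$ with $P_q(T)\ge\frac12$, and let $Q\ni q$ have level $k$. For large $k$,
Lemma~\ref{lem:near} gives $\underline P_Q\ge cP_q$ on $T$. Summing over $T$ gives
$M(Q)\le CS(T)\le CI_q(k)$.
\end{proof}

The converse requires turning mass on samples into mass on cells. We cannot simply enumerate
$\Pi$, as it was defined by taking differences. What we can enumerate, for rational $z$, is
\[
r(z,k):=S\bigl(\{x\in\Sigma^{4^k}\mid\|\bar x-z\|\le(d+2)2^{-k}\}\bigr).
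\]
Lemma~\ref{lem:far}, and \eqref{eq:hoeffding} with $2de^{-2d^2}<\frac12$, give respectively
\begin{equation}\label{eq:r}
r(z,k)\le e^{2(d+2)^2}I_z(k),\qquad\qquad
r(z,k)\ge\tfrac12V_q(k)\quad\text{if }\|z-q\|\le2^{-k}.
\end{equation}
The difficulty is that one atom of $\Pi$ can contribute to $r$ in disjoint cells at arbitrarily
many levels. The cap in the next definition prevents this repeated counting.

\begin{definition}\label{def:allocation}
A \emph{gauge} is a computable nonincreasing function $f:\bb N\to\bb Q_{>0}$ such that
$f(k+1)\ge2^{-a}f(k)$ for some $a>0$ and all $k$. Fix a gauge $f$, a shift $t$, an integer $s\ge3$
and a rational $h>0$.

A $t$-cell of level $j$ is \emph{heavy} if it contains the closed ball of radius $2^{-j-3}$ about
a rational point $z$ with $r(z,j+s)>hf(j+s)$. We call $z$ a \emph{witness}. Enumerate the heavy
cells, accepting or rejecting each in turn, and at each moment put
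\[
\gamma(Q):=\max\sum_if(\lev Q_i+s),
\]
the maximum being over families of pairwise disjoint accepted cells $Q_i\subseteq Q$. A heavy cell
is \emph{accepted} if, after adding it, we still have
\begin{equation}\label{eq:cap}
\gamma(Q)\le2^sf(\lev Q)\qquad\text{for every $t$-cell }Q.
\end{equation}
From now on $\gamma$ denotes the limit of this increasing process.
\end{definition}

Adding a cell $Q'$ changes $\gamma(Q)$ only for the finitely many $Q\supseteq Q'$, and by at most
$f(\lev Q)$. Thus acceptance is decidable, $\gamma$ is lower semicomputable uniformly in
$(h,s,t)$, and
\begin{equation}\label{eq:reject}
Q'\text{ is rejected}\ \Longrightarrow\ \gamma(Q)\ge(2^s-1)f(\lev Q)
\text{ for some }Q\supseteq Q'.
\end{equation}

\begin{lemma}\label{lem:packing}
There are $s_0=s_0(a,d)\ge3$ and $C_0=C_0(d)$ such that for all $s\ge s_0$, all $h$ and $t$, every
$t$-cell $Q$ and every $y\in Q$,
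\[
h\,\gamma(Q)\le C_0\,I_y(\lev Q).
\]
Consequently $M(Q)\ge c\,2^{-\K(h,s)}h\,\gamma(Q)$, with $c$ independent of $h,s,t$ and $Q$.
\end{lemma}

\begin{proof}
Let $j=\lev Q$, and let $Q_i\subseteq Q$ be finitely many disjoint accepted cells with witnesses
$z_i$. Put
\[
k_i:=\lev Q_i+s,\qquad f_i:=f(k_i),\qquad\delta_i(w):=2^{k_i}\|w-z_i\|.
\]
Disjointness gives $\delta_l(z_i)>2^{s-3}$ for $i\ne l$.

Fix $l$ and an integer $p\ge s-2$. The ball $\{\delta_l\le2^p\}$ meets at most $2^{d(p+1)}$
$t$-cells of level $k_l-s$. If $k_i\ge k_l$ and $z_i$ lies in the ball, then $Q_i$ lies in one of
these cells. By \eqref{eq:cap}, the weights $f_i$ inside one such cell sum to at most
$2^sf(k_l-s)\le2^{(a+1)s}f_l$. Summing over the annuli $2^{p-1}<\delta_l\le2^p$,
\[
\sum_{i\ne l,\ k_i\ge k_l}f_i\,e^{-\delta_l(z_i)^2/16}
\ \le\ f_l\,2^{(a+1)s}\sum_{p\ge s-2}2^{d(p+1)}e^{-4^{p-3}}\ \le\ \tfrac12f_l ,
\]
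where the last inequality holds for all $s\ge s_0(a,d)$. Call $i$ \emph{good} if
\begin{equation}\label{eq:good}
\sum_{l\ne i,\ k_l\le k_i}e^{-\delta_l(z_i)^2/16}\le1 .
\end{equation}
Summing the previous estimate over $l$ shows that the good indices carry at least half of
$\sum_if_i$.

Fix $w\in\bb R^d$ and $\tau>0$. Among the good indices with $\delta_i(w)\le\tau$, if there are any,
choose $i$ with $k_i$ largest. Every other such index $l$ has $\delta_l(z_i)\le2\tau$. By
\eqref{eq:good} there are at most $1+e^{\tau^2/4}$ of these indices in all. Hence
\[
\sum_{i\text{ good}}e^{-\delta_i(w)^2/2}\ \le\
\sum_{p\ge0}\bigl(1+e^{(p+1)^2/4}\bigr)e^{-p^2/2}=:C_1<\infty .
\]
Since $\|y-z_i\|\le2^{-j}$ and $k_i\ge j+1$, we also have
$4^j\|w-y\|^2\le\delta_i(w)^2/2+2$. With \eqref{eq:r} this gives
\[
\frac h2\sum_if_i\le\sum_{i\text{ good}}r(z_i,k_i)
\le e^{2(d+2)^2}\int_{|u|\ge4^j}\sum_{i\text{ good}}e^{-\delta_i(\bar u)^2}d\Pi(u)
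\le e^{2(d+2)^2+2}\,C_1I_y(j),
\]
which proves the first claim.

The value of $\gamma$ on a cell is at least the sum of its values on the children. There are
$2^d$ $t$-cells of level $0$, and $I_y\le1$. So $h\gamma/(2^dC_0)$, given the value $1$ on the empty
string, is a semimeasure on addresses. It is lower semicomputable uniformly in $(h,s,t)$, and
dominance gives the second claim.
\end{proof}

\begin{theorem}\label{thm:volume}
Let $q\in\Delta^\circ$ and let $f$ be a gauge. The following are equivalent:
\begin{enumerate}
\item[\textup{(a)}] $-\log M(X^n)\ge nL_n(q)-\log f(k_n)-\OP$;
\item[\textup{(b)}] $V_q(k)=O(f(k))$;
\item[\textup{(c)}] $D_q(k)=O(f(k))$.
\end{enumerate}
The following are also equivalent:
\begin{enumerate}
\item[\textup{(a$'$)}] $-\log M(X^n)=nL_n(q)-\log f(k_n)+\OP$;
\item[\textup{(b$'$)}] $V_q(k)\asymp f(k)$;
\item[\textup{(c$'$)}] $D_q(k)\asymp f(k)$.
\end{enumerate}
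\end{theorem}

\begin{proof}
Splitting into annuli gives, for $0\le p\le k$,
\[
I_q(k)\le V_q(k-p)+\sum_{i=p}^{k-1}e^{-4^i}V_q(k-i-1).
\]
Under (b) the last sum is at most $Cf(k)\sum_{i\ge p}2^{a(i+1)}e^{-4^i}$. Taking $p=0$, and then
taking $p$ large and fixed, we obtain
\begin{equation}\label{eq:tauber}
\text{(b)}\ \Longrightarrow\ I_q=O(f),\qquad\qquad
\text{(b) and }f=O(I_q)\ \Longrightarrow\ \text{(b$'$)}.
\end{equation}
Together with Lemma~\ref{lem:sandwich}, this proves (a)$\Leftrightarrow$(b),
(a$'$)$\Leftrightarrow$(b$'$) and (b)$\Rightarrow$(c).

For the remaining implications we claim that
\begin{equation}\label{eq:heavy}
V_q(j+s)>2hf(j+s)\ \Longrightarrow\ \text{for some $t$, a heavy $t$-cell of level $j$ contains }q.
\end{equation}
Choose a rational $z\in[0,1]^d$ with $\|z-q\|\le2^{-j-s}$. The sets $2^{-j}\bb Z$ and
$2^{-j}\bb Z-\frac13$ are at distance $2^{-j}/3$, so an interval of length $2^{-j}/4$ misses one of
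them. Choosing $t$ coordinate by coordinate, we find a $t$-cell of level $j$ containing the closed
ball of radius $2^{-j-3}$ about $z$. This cell contains $q$, and it is heavy by \eqref{eq:r}.

(c)$\Rightarrow$(b). Suppose that $V_q/f$ is unbounded. Take $s=s_0$ and $h=2^i$ with $i\ge1$. By
\eqref{eq:heavy} some heavy cell contains $q$. Either it is accepted, or \eqref{eq:reject}
applies. In both cases some cell $Q\ni q$ has $\gamma(Q)\ge2^{-as_0}f(\lev Q)$.
Lemma~\ref{lem:packing} gives $M(Q)\ge c\,2^ii^{-2}f(\lev Q)$ with $c$ independent of $i$. So
$D_q/f$ is unbounded.

(c$'$)$\Rightarrow$(b$'$). We now have (b), and $f=O(D_q)=O(I_q)$ by Lemma~\ref{lem:sandwich}.
Apply \eqref{eq:tauber}.

(b$'$)$\Rightarrow$(c$'$). Only the lower bound on $D_q$ remains. Choose $h$ with $V_q(k)>2hf(k)$
for all $k$. Since $I_q=O(f)$ and $C_0$ does not depend on $s$, we can choose $s\ge s_0$ with
\[
h(2^s-1)f(j)>C_0I_q(j)\qquad\text{for all }j.
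\]
By \eqref{eq:reject} and Lemma~\ref{lem:packing} with $y=q$, no heavy cell containing $q$ is ever
rejected. By \eqref{eq:heavy} there is therefore an accepted cell $Q\ni q$ at every level $j$. It
satisfies $M(Q)\ge c\gamma(Q)\ge cf(j+s)\ge c2^{-as}f(j)$, with $c$ independent of $j$.
\end{proof}

For computable reals $\lambda>0$ and $m$ there is a gauge $f(k)\asymp4^{-\lambda k}k^{m-1}$, and
then $-\log f(k_n)=\lambda\log n-(m-1)\log\log n+O(1)$. This is the case stated in the
introduction.

\begin{corollary}\label{cor:tight}
Let a computable Bayesian model realise $q$ and satisfy the hypotheses of Watanabe's theorem, with
learning coefficient $\lambda$ and multiplicity $m$. Then \eqref{eq:TM} is an equality if and only
if $D_q(k)=O(4^{-\lambda k}k^{m-1})$.
\end{corollary}

\begin{proof}
Here $q\in\Delta^\circ$, $\lambda$ is a positive rational and $m$ is an integer. The reverse of
\eqref{eq:TM} is condition (a).
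\end{proof}

\begin{example}
Take $b=1$ and computable reals $\lambda\in(0,\frac12)$ and $m$. Choose a decidable set $J$ of
positive integers with
\[
N(k):=\#(J\cap[1,k])=2\lambda k-(m-1)\log_2k+O(1).
\]
Let $q$ have fair random binary digits in the places $J$ and zeros elsewhere, and let $\kappa$ be
its law. Dominance gives $D_q(k)\ge c2^{-N(k)}$. Every cell of level $k$, shifted or not, has
$\kappa$-mass at most $2^{1-N(k)}$, so Ville's inequality gives $D_q(k)=O(2^{-N(k)})$ almost surely.
Thus $M$ obeys Watanabe's formula at $q$ with the pair $(\lambda,m)$. In contrast with analytic
models, $\lambda$ may be irrational and $m$ may be negative.
\end{example}

\subsection{Priors without urns}

For a finite measure $\pi$ on $\Delta$ write $Z_\pi(x):=\int P_w(x)\,d\pi(w)$. The evidence of any
i.i.d.\ model, singular or not, has this form. So does the sum over all descriptions
$\mathfrak m$ of computable Bayesian models on $\Sigma$,
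\[
Z_{\mathrm{all}}:=\sum_{\mathfrak m}2^{-\K(\mathfrak m)}Z_{\mathfrak m}.
\]

\begin{theorem}\label{thm:urns}
\begin{enumerate}
\item For every $q\in\Delta^\circ$,
\[
-O(1)\ \le\ \log\frac{M(X^n)}{Z_{\mathrm{all}}(X^n)}\ \le\ \log\log n+2\log\log\log n+\OP .
\]
\item Let $\pi$ be any finite measure on $\Delta$, and let $\alpha\le\beta<\alpha+1$ be real
numbers. The set of $q\in\Delta^\circ$ such that, for all sufficiently large $n$,
\begin{equation}\label{eq:window}
P_q\Bigl((\log n)^\alpha Z_\pi(X^n)\le M(X^n)\le(\log n)^\beta Z_\pi(X^n)\Bigr)\ge\tfrac12
\end{equation}
is meagre.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The left inequality follows from Theorem~\ref{thm:TM} and dominance.

For rational $z\in\Delta^\circ$, the model $p(\cdot\mid w)\equiv z$ with the uniform prior on
$[0,1]$ has evidence $P_z$, and it has a description $\mathfrak m_z$ computable from $z$. For each
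$k$, the sum of $r(z,k)$ over $z\in2^{-k}\bb Z^d$ is at most $(2d+5)^d$. By the coding theorem,
for $k\ge2$ and $z\in2^{-k}\bb Z^d\cap\Delta^\circ$,
\[
2^{-\K(\mathfrak m_z)}\ge\frac{c\,r(z,k)}{k\log^2k}.
\]
Let $k=k_n$. Let $T$ consist of the $x\in\Sigma^n$ such that both $x$ and its prefix of length
$4^k$ have empirical distribution within $R2^{-k}$ of $q$. Then $S(T)\le\sum_zr(z,k)$, summing
over the lattice points within $(R+1)2^{-k}$ of $q$. Applying Lemma~\ref{lem:near} to these
points gives, for $x\in T$ and large $n$,
\[
Z_{\mathrm{all}}(x)\ge\frac{c\,S(T)P_q(x)}{k\log^2k}.
\]
By Markov's inequality, with probability at least $P_q(T)-1/R$ we have both $X^n\in T$ and
$S(X^n)\le R\,S(T)P_q(X^n)$. This probability tends to $1$ as $R\to\infty$, uniformly in $n$. Apply
Corollary~\ref{cor:evidence}.

(2) Fix $n_*\ge2$. The set $F$ of $q$ satisfying \eqref{eq:window} for all $n\ge n_*$ is closed in
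$\Delta^\circ$, because each probability is a polynomial in $q$. It suffices to show that $F$ has
empty interior. Suppose that it contains a closed ball in $\Delta^\circ$ with rational centre
$\theta_\varnothing$.

\emph{A tree of distributions.} Let $L=2^i$ be large. Below, $o(1)$ refers to $L\to\infty$. Put
$N_j:=4^LL^{8j}$ and $\rho_j:=L/\sqrt{N_j}$. For $v\in\{-1,1\}^j$, with prefixes $v|l$, define
\begin{align*}
\theta_v&:=\theta_\varnothing+3\sum_{l=1}^jv_l\rho_l\,(1,0,\dots,0),\\
Y_v&:=\bigl\{x\in\Sigma^{N_j}\bigm|
\|\overline{x_1\cdots x_{N_l}}-\theta_{v|l}\|<3\rho_l\text{ for }0\le l\le j\bigr\}.
\end{align*}
Let $Y_v^+$ be the set of extensions of members of $Y_v$ to length $N_{j+1}$. The sets $Y_{v'}$ of
the two children $v'$ of $v$ are disjoint subsets of $Y_v^+$. Let $\mu_v$ be the semimeasure which
draws $N_j$ independent letters and then stops, using $\theta_{v|l}$ in the positions
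$(N_{l-1},N_l]$, where $N_{-1}=0$. Then $\mu_{v'}\ge\mu_v$ for each child $v'$.

\emph{A walk down the tree.} Start at the root. At a node $v$, wait until a lower approximation
$M'$ of $M$ satisfies $M'(Y_v^+)>1/L$, and then move to a child $v'$ with
$M'(Y_{v'})\le\frac12M'(Y_v^+)$. Each move leaves behind a set $Y_v^+\setminus Y_{v'}$ of $M$-mass
greater than $1/(2L)$. These sets are disjoint and their union is prefix-free. So the walk stays
forever at some node $v$ of depth $j<2L$. The final $\mu_v$ is lower semicomputable uniformly in
$i$, and hence
\begin{equation}\label{eq:walk}
M(Y_v^+)\le1/L,\qquad\qquad M\ge c\,i^{-2}\mu_v .
\end{equation}
Take $q=\theta_v$, $n=N_j$ and $n'=N_{j+1}$. Both $\log n$ and $\log n'$ are $L^{1+o(1)}$.

\emph{The prior has little mass near $q$.} Let $W$ be the closed ball of radius $\rho_j$ about
$q$. Each $w\in W$ satisfies $\|w-\theta_{v|l}\|\le\rho_l$ for $0\le l\le j$. For large $L$ it
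follows that $w\in F$, and that $P_w(Y_v^+)\ge\frac34$ by \eqref{eq:hoeffding}. By
\eqref{eq:window} at time $n'$, the set
\[
Y:=\{x\in Y_v^+\mid(\log n')^\alpha Z_\pi(x)\le M(x)\}
\]
has $P_w(Y)\ge\frac14$ for all $w\in W$. Therefore
$\pi(W)\le4Z_\pi(Y)\le L^{-1-\alpha+o(1)}$, by \eqref{eq:walk}.

\emph{The comparison at time $n$.} Let $T=\{x\in\Sigma^n\mid\|\bar x-q\|\le\rho_j/2\}$. By
\eqref{eq:hoeffding} we have $P_q(T)=1-o(1)$ and $Z_\pi(T)\le\pi(W)+\pi(\Delta)e^{-L^2/2}$.
Markov's inequality, with a factor $\log L$, shows that with probability $1-o(1)$
\[
Z_\pi(X^n)\le L^{-1-\alpha+o(1)}P_q(X^n).
\]
On the other hand, as laws on $\Sigma^n$,
\[
\KL(P_q\|\mu_v)\le C\sum_{l<j}N_l\rho_{l+1}^2\le CL^{-5}.
\]
By Pinsker's inequality, $\mu_v(X^n)\ge\frac12P_q(X^n)$ with probability $1-o(1)$. With
\eqref{eq:walk} we obtain, with probability $1-o(1)$,
\[
M(X^n)/Z_\pi(X^n)\ \ge\ L^{1+\alpha-o(1)}\ >\ (\log n)^\beta .
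\]
This contradicts $q\in F$.
\end{proof}

\begin{remark}\label{rem:related}
The closest earlier equalities concern one computable prior at a time. Vovk and V'yugin \cite{VV}
showed that its evidence is optimal, up to a constant, on typical data from a parameter which is
Martin-L\"of random for that prior. D\k{e}bowski \cite{Debowski} proved the converse for a class
that includes exponential families. Corollary~\ref{cor:evidence} gives one integral that serves
every parameter, and Theorem~\ref{thm:urns}(2) shows that no ordinary prior can do so. Our
statements hold in probability, as do those of \cite{TM}, and we do not assert almost sure
versions.

For arbitrary parameters, Takahashi \cite{Takahashi} described the coefficient of $\log n$ in the
optimal redundancy through the Kolmogorov complexity of the parameter. Theorem~\ref{thm:volume}
carries this kind of correspondence down to bounded errors, which is the precision needed to
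recover Watanabe's full formula. The upper bound in Theorem~\ref{thm:urns}(1) is the familiar
two-part code at precision $n^{-1/2}$, as in \cite{Vovk97,Takahashi}. It is included to show that
part (2) is sharp.

The comparison of a finite string with its rearrangements goes back to Kolmogorov and
Martin-L\"of; see \cite{VovkB}, where complexity is conditioned on the length and the letter
counts. Urns are the extreme points in finite exchangeability \cite{DF}. Freer and Roy \cite{FR}
proved a de Finetti theorem for computable exchangeable measures, and Young \cite{Young} discusses
extending it to semimeasures. These last works start from an exchangeable law, which $M$ is not.
\end{remark}

\begin{remark}\label{rem:methods}
Several ingredients are classical. The representation in Lemma~\ref{lem:representation} is a
Riesz decomposition. The function $G_N$ is a Snell envelope, and its mass is bounded by the
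first-passage argument behind Ville's inequality. Shifting a dyadic grid by $1/3$ is a device from
harmonic analysis \cite{Mei}. The cap \eqref{eq:cap} is modelled on the proof of Frostman's lemma,
an effective form of which appears in \cite{Reimann}. Waiting for $M$ to commit mass and then
leaving it behind is a standard strategy in the games of algorithmic information theory
\cite{SUV}.
\end{remark}

\appendix

\section{The Solomonoff distribution}\label{app:M}

A \emph{semimeasure} on strings over a finite alphabet is a function $\nu\ge0$ with
$\nu(\varnothing)\le1$ and $\nu(x)\ge\sum_a\nu(xa)$. Its sum over a prefix-free set is at most $1$.
A function is \emph{lower semicomputable} if it is the limit of a computable nondecreasing
sequence of rational approximations. We write $M(x)$ for the probability that a fixed universal
monotone machine, on fair random input, produces an output beginning with $x$. A string of blocks
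is identified with its concatenation. A semimeasure on blocks extends to bits by summing over the
completions of the last block, so the following facts \cite{SUV} apply to block alphabets.

\begin{theorem}
The function $M$ is a positive lower-semicomputable semimeasure, and the following hold.
\begin{enumerate}
\item \textup{(Dominance.)} If the semimeasures $\nu_i$ are lower semicomputable uniformly in a
finite object $i$, then $\sum_i2^{-\K(i)}\nu_i$ is a lower-semicomputable semimeasure and is at
most a constant times $M$.
\item \textup{(Coding theorem.)} If $g\ge0$ is lower semicomputable and $\sum_ig(i)<\infty$, then
$g(i)=O(2^{-\K(i)})$. In particular $2^{-\K(i)}\ge ci^{-2}$ for integers $i\ge1$. A computable map
raises $\K$ by at most a constant.
\item \textup{(Ville's inequality.)} If $\kappa$ is a probability measure on infinite sequences
and $\nu$ is a semimeasure, then the $\kappa$-probability that some prefix $x$ has
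$\nu(x)>R\kappa(x)$ is at most $1/R$.
\end{enumerate}
\end{theorem}

A \emph{computable Bayesian model} \cite[Definition~2.1]{TM} consists of a family $p(\cdot\mid w)$
of distributions on $\Sigma$, indexed by a rational box, and a prior with a density on a compact
subset of the box. The family is computable, Lipschitz in $w$ and bounded away from zero, and the
prior masses of dyadic cells are computable. A \emph{description} $\mathfrak m$ lists the programs
and constants involved, and $Z_{\mathfrak m}$ denotes the evidence.

\begin{theorem}[{\cite[Theorems~2.15 and~2.17]{TM}}]\label{thm:TM}
From $\mathfrak m$ one can compute a monotone machine whose output probabilities on $\Sigma^*$ lie
between $e^{-\pi^2/6}Z_{\mathfrak m}$ and $e^{\pi^2/6}Z_{\mathfrak m}$. If the model realises $q$
and satisfies the hypotheses of Watanabe's theorem, as listed in \cite[Appendix~B]{TM}, then
\eqref{eq:TM} holds.
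\end{theorem}

Under those hypotheses $-\lambda$ is a pole of the zeta function of the model, whose poles are
negative rationals, and $m$ is its order \cite{Watanabe}.

\section{Sampling with and without replacement}\label{app:sampling}

Hoeffding's inequality holds for both kinds of sampling \cite[Theorem~1 and Section~6]{Hoeffding}.
For $u\in\Theta$ with $|u|\ge n\ge1$, each coordinate $i$, each sign and each $\tau\ge0$,
\begin{equation}\label{eq:hoeffding}
P_u\bigl(\{x\in\Sigma^n\mid\pm(\bar x_i-\bar u_i)\ge\tau\}\bigr)\le e^{-2n\tau^2}.
\end{equation}

\begin{lemma}\label{lem:far}
Let $z\in\bb R^d$, $n\ge4^k$ and $T=\{x\in\Sigma^n\mid\|\bar x-z\|\le R2^{-k}\}$. Then
$S(T)\le e^{2R^2}I_z(k)$.
\end{lemma}

\begin{proof}
If $|u|<n$ then $P_u(T)=0$. Otherwise put $\delta=2^k\|\bar u-z\|$. By \eqref{eq:hoeffding},
$P_u(T)\le e^{-2(\delta-R)_+^2}\le e^{2R^2-\delta^2}$. Integrate against $\Pi$.
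\end{proof}

\begin{lemma}\label{lem:near}
Given $q\in\Delta^\circ$ and $R>0$, there is $c>0$ such that, for all large $n$, we have
$P_u(x)\ge cP_q(x)$ whenever $x\in\Sigma^n$ and $u\in\Theta$ satisfy
\[
|u|\ge2n,\qquad\|\bar x-q\|\le R2^{-k_n},\qquad\|\bar u-q\|\le R2^{-k_n}.
\]
\end{lemma}

\begin{proof}
On a compact neighbourhood of $q$ in $\Delta^\circ$ we have $\KL(w\|w')\le C\|w-w'\|^2$. Hence
\[
\log\frac{P_{\bar u}(x)}{P_q(x)}\ge-n\KL(\bar x\|\bar u)\ge-CR^2,
\]
which settles the case $u\in\Delta$.

If $u$ is an urn, let $v$ be $u$ minus the letter counts of $x$. Then $|v|\ge|u|/2\ge n$ and
$\bar v-\bar u=(n/|v|)(\bar u-\bar x)$. For large $n$ the point $\bar v$ lies in the same
neighbourhood, so $v$ is an urn, and $|v|\KL(\bar v\|\bar u)\le CR^2$. Write $[u]$ for the set of
strings with letter counts $u$. Then $P_u(x)=\#[v]/\#[u]$, and Stirling's formula gives
\[
\frac{P_u(x)}{P_{\bar u}(x)}=\frac{P_{\bar u}([v])}{P_{\bar u}([u])}
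\asymp\Bigl(\frac{|u|}{|v|}\Bigr)^{d/2}e^{-|v|\KL(\bar v\|\bar u)}\ \ge\ e^{-CR^2}.\qedhere
\]
\end{proof}

\end{document}
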